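# The Number of Small Studies Needed to Identify Prognosis Markers under Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Summary

Integrative analysis rests on the hope that many small studies can do the work of a large one. We determine how far this is true for censored survival data under the accelerated failure time (AFT) model. The studies share at most $q$ markers among $d$ genes, each with root mean square effect at least $\theta$. Each study has its own coefficients, error distribution and censoring distribution, and censoring may depend on the covariates. Covariates are bounded and continuous. Their densities, the error hazards and the at-risk probabilities obey fixed bounds, with no smoothness required.

For fixed $q\ge2$ and $\theta\to0$, we prove that the minimax number of studies needed to identify the markers is $\theta^{-2q-2+o(1)}$, provided that the study size $n$ is at least four and that $n$ and $\log d$ are $\theta^{-o(1)}$. A matching procedure attains this number. The lower bound holds even for independent genes with a known distribution. In contrast, the exponent 4 is attainable without censoring when the errors have bounded second moments, and any exponent above 4 is attainable under the censored Cox model. Both statements need only a sufficiently large fixed $n$. When the AFT error hazards have $s\ge1$ bounded derivatives, we prove that the exponent is at least $4+2(q-1)/(s+1)$ and leave its exact value open.

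**Keywords:** Integrative analysis; Marker identification; Accelerated failure time model; Incidental parameters; Minimax lower bound

## 1. Introduction

Clinical variables predict cancer relapse only in part, and gene profiling studies search for markers that improve on them. Such studies tend to be small. The four breast cancer datasets analyzed by Ma et al. (2012) have between 58 and 98 subjects, and the gene lists obtained from them separately overlap little. Pooling is the natural response. It is complicated by differences in platforms and cohorts, because of which the same marker has different coefficients in different studies.

Ma et al. (2012) formulated this problem with one AFT model per study. The error distributions are unknown, and the coefficient vectors share only their support. Markers are selected by combining a group bridge penalty with the Kaplan–Meier weights of Stute (1993). Liu et al. (2013) and Zhang et al. (2016) developed other penalties and selection theory. Kaplan–Meier weighting is justified for large studies in which censoring is unrelated to the covariates given the event time. Rank methods for a single large study require only that event and censoring times be independent given the covariates (Ying 1993). Neither theory says what is gained by adding studies that remain small.

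For uncensored data, the benefit of adding studies is established. See Lounici et al. (2011), Kolar et al. (2011) and Wang and Honorio (2021). When effects of size $\theta$ may change sign across studies, evidence accumulates through their squares. The natural benchmark is therefore $\theta^{-4}\log d$ studies of bounded size, with an exponent that does not involve the number of markers.

With censoring, the question is an incidental parameter problem (Neyman and Scott 1948). Study-specific slopes can be eliminated in uncensored linear models (Chamberlain 1992; Arellano and Bonhomme 2012). When slopes are common, one can eliminate study-specific intercepts in censored regression (Honoré 1992) and study-specific baselines in the Cox model (Ridder and Tunalı 1999). For binary outcomes, parametric rates can fail (Chamberlain 2010), and matching estimators have dimension-dependent rates (Honoré and Kyriazidou 2000). Recent general methods assume a parametric outcome density (Bonhomme et al. 2024, 2025). Robins and Ritov (1997) showed that covariate-dependent coarsening causes a curse of dimensionality when the outcome regression is not modeled. We know of no minimax result for many censored studies in which the regression is linear but both its slopes and its error distribution are study-specific.

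The goal of this study is to supply that result. We keep the shared-support AFT model and the censoring assumption of rank methods. Under the boundedness conditions of Section 2.1, with $q\ge2$ fixed, $n\ge4$, and $n$ and $\log d$ of size $\theta^{-o(1)}$, the required number of studies is $\theta^{-2q-2+o(1)}$. Each additional marker thus multiplies the cost by about $\theta^{-2}$.

This result advances on earlier work in three respects. The lower bound applies to every procedure, and it shows that no fixed study size gives a better exponent than four subjects do. The curse of dimensionality appears within a correctly specified linear model. Finally, the result separates the AFT model from the Cox model, for which we obtain exponents arbitrarily close to 4.

Section 2 describes the model and the selection procedure. Section 3 presents the lower bound, and Section 4 treats the alternative models. Section 5 discusses limitations. Proofs are in the Appendix.

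## 2. Integrative Analysis and Marker Selection by Matching

### 2.1 Data and model settings

There are $M$ independent studies, each with $n$ subjects and the same $d$ genes. In study $m$, the log event time follows

$$T^{(m)}=\beta^{(m)\prime}X^{(m)}+\varepsilon^{(m)}. \tag{1}$$

The intercept is absorbed in the error. With $C$ the log censoring time, each subject provides $X$, $Y=\min(T,C)$ and $\delta=I(T\le C)$.

The parameter $\Theta$ of a study consists of $\beta$, the laws of $X$ and $\varepsilon$, and the conditional law of $C$ given $X$. The $M$ parameters are drawn independently from an unknown population $\Pi$. Given $\Theta$, the subjects of a study are independent and identically distributed. We drop the superscript $(m)$, write $|\cdot|$ for Euclidean norm or cardinality, and write $v_A$ for the coordinates of $v$ in a set $A$.

Fix $q\ge2$ and $K\ge1$, and let $d\ge2q$ and $0<\theta\le1$. We assume the following, with (A1)–(A3) holding for $\Pi$-almost every study.

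**(A1)** $X\in[-1,1]^d$. Any $2q$ coordinates have a joint density between $1/K$ and $K$ with respect to the uniform distribution.

**(A2)** $\|\beta\|_1\le1$. The error is independent of $X$ and has a hazard function $\lambda$ with $\lambda\le K$ on $(-\infty,1]$ and $\lambda\ge1/K$ on $[-1,1]$.

**(A3)** $T$ and $C$ are independent given $X$, and $P(Y>0\mid X)\ge1/K$.

**(A4)** There is a set $S$ with $|S|\le q$ such that $\beta_j=0$ almost surely for $j\notin S$, and $E_\Pi\beta_j^2\ge\theta^2$ for $j\in S$.

Condition (A2) covers normal, logistic and extreme value errors for suitable $K$. In (A3), time zero is a follow-up horizon reached by a positive fraction of subjects. Condition (A4) is the population form of a lower bound on the 2-norm of a marker's coefficients across studies.

Let $M^*$ be the smallest positive integer $M$ for which some procedure returns $S$ with probability at least $3/4$ under every such $\Pi$. Procedures may use $q$, $K$ and $\theta$.

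### 2.2 Matched Gehan scores

For two subjects of one study, put $D=X_1-X_2$ and

$$\psi=\delta_2I\{Y_2<\min(Y_1,0)\}-\delta_1I\{Y_1<\min(Y_2,0)\}.$$

This is the comparison of Gehan (1965), stopped at time zero.

Call a set of at most $q$ genes a *candidate*. Let $A$ and $B$ be distinct candidates and $\kappa>0$ a small constant. The two subjects are *matched for* $(A,B)$ if

$$|D_j|\le\kappa\theta\quad(j\in A\cap B),\qquad |D_j|\le\kappa\quad(j\in A\setminus B).$$

Let $p_{A,B}$ be the probability of this event for uniformly distributed covariates, and define

$$V_{A,B}=p_{A,B}^{-1}\,\psi\,D_{B\setminus A}\,I\{\text{matched for }(A,B)\}. \tag{2}$$

The score is zero if $B\subset A$. It measures the signal left in $B\setminus A$ after controlling for $A$. Fine matching is needed only on $A\cap B$, which has at most $q-1$ elements.

### 2.3 Selection algorithm

For a penalty $\gamma>0$, proceed as follows.

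1. For every ordered pair $(A,B)$ of distinct candidates and every study, compute two copies of $V_{A,B}$ from disjoint sets of subjects, and take their inner product.
2. Divide the studies into $\lceil8\log\{2d(d+1)^q\}\rceil$ groups of equal size, discarding any remainder. Let $\hat\rho(A,B)$ be the median of the group averages of these inner products.
3. Say that $A$ beats $B$ if $\hat\rho(A,B)+\gamma|A|<\hat\rho(B,A)+\gamma|B|$.
4. Return the candidate that beats all others, or the empty set if there is none.

Step 2 is the median of means of Nemirovsky and Yudin (1983).

**Theorem 1.** *Suppose that (A1)–(A4) hold and $n\ge4$. There are choices of $\kappa$ and $\gamma/\theta^2$, and a constant $C_1$, all depending only on $q$ and $K$, such that the algorithm returns $S$ with probability at least $1-1/d$ whenever*

$$M\ge C_1\,\theta^{-2q-2}\log d .$$

The algorithm uses four subjects per study, and a study contributes to a comparison only if both of its pairs are matched. One would expect a method that fits (1) to whole studies to achieve a smaller exponent. The next section shows that none does.

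## 3. The Minimax Number of Studies

For an integer $s\ge1$, define $M_s^*$ as $M^*$ was defined, with the added condition that the first $s$ derivatives of $\lambda$ exist and are bounded by $K$. Put $M_0^*=M^*$.

**Theorem 2.** *For every integer $s\ge0$ there is a constant $K_s$ with the following property. Let $q\ge2$, $K\ge K_s$ and $\zeta>0$. There are $c_2,C_2>0$, depending only on $q$, $s$ and $\zeta$, such that for all $n\ge1$, $d\ge2q$ and $0<\theta\le1$,*

$$M_s^*\ \ge\ c_2\,n^{-C_2}\,\theta^{-4-\frac{2(q-1)}{s+1}+\zeta}.$$

*The bound remains true if it is known that, in every study, $X$ is uniform on $[-1,1]^d$, $E\varepsilon^2\le K$, and all markers have nonzero coefficients.*

Theorems 1 and 2 together give the main result.

**Corollary.** *Fix $q\ge2$ and $K\ge K_0$. If $\theta\to0$ with $n\ge4$, $n=\theta^{-o(1)}$ and $\log d=\theta^{-o(1)}$, then*

$$M^*=\theta^{-2q-2+o(1)} .$$

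The study size enters Theorem 2 only polynomially. For $s=0$, lowering the exponent by any fixed amount therefore requires studies whose size grows as a power of $1/\theta$.

The mechanism is the following. Let the error hazard oscillate rapidly as a function of the residual. Let the at-risk probability oscillate in phase with it, with an amplitude that depends on a gene outside $S$. The product of the two oscillations has a smooth part, which imitates an effect of that gene. Comparing subjects might expose the oscillations, but their relative phases depend on the unknown slopes of the study and usually average out. They fail to average out when the covariates satisfy certain approximate linear relations. We switch the imitation off on those configurations and use other frequencies there. All frequencies fail together only on a set of probability about $\theta^{2(q-1)}$ when $s=0$, which is also the chance of obtaining two matched pairs.

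Two ideas in the proof have precedents. Correlated perturbations of two nuisance functions are used in the lower bounds of Robins et al. (2009). Signed corrections of controlled total variation, absorbed into a common prior and allowed to fail near ties, are used by Aronow and Lopatto (2026) for nonparametric variance estimation. Here the regression function is linear and cannot be perturbed locally, so the localization has to come from the random slopes and the choice of frequencies.

## 4. Analysis with Alternative Models

Steps 1–4 can be run with other scores. This shows that the exponent $2q+2$ arises from the combination of censoring with the AFT structure.

**Theorem 3.** *In each of the following settings, there is a procedure that returns $S$ with probability at least $1-1/d$.*

*(i) Conditions (A1)–(A4) hold, there is no censoring, $E\varepsilon^2\le K$ in every study, $n\ge4q+2$, and*

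$$M\ge C_3\,\theta^{-4}\log d,\qquad C_3=C_3(q,K).$$

*(ii) Model (1) is replaced by the Cox (1972) model, in which $T$ has conditional hazard $\lambda(y)\exp(\beta'X)$. Conditions (A1), (A3), (A4) and the bounds on $\beta$ and $\lambda$ in (A2) hold. For some integer $L\ge1$, $n\ge8qL$ and*

$$M\ge C_4\,\theta^{-4-\frac{8q^2L+4}{2^L-1}}\log d,\qquad C_4=C_4(q,K,L).$$

Under the Cox model, an exponent of $4+\zeta$ with $0<\zeta<1$ is thus available with $O\{q\log(q/\zeta)\}$ subjects per study. The slopes, baseline hazards and censoring laws are still study-specific.

## 5. Discussion

The AFT model is often preferred to the Cox model for its direct interpretation. Our results show that this choice can carry a large statistical price when many small, heterogeneous studies are pooled and censoring may depend on the covariates.

The results have limitations. The number of markers is fixed and the constants are not optimized, so the theorems give no numerical verdict on particular datasets. The algorithm enumerates pairs of candidates and is intended to establish attainability. For $s\ge1$ we have not found the exact exponent: we place it between $4+2(q-1)/(s+1)$ and $2q+2$.

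The least favorable censoring laws vary rapidly with time and with the covariates, and they vary across studies together with the error law. Theorem 2 does not cover censoring that is known to be smooth or unrelated to the covariates. In particular, it does not conflict with large-study results for Kaplan–Meier weighting. It shows that some restriction beyond (A1)–(A4) is needed if many small studies are to be pooled at the uncensored rate.

## Appendix: Proofs

### The matching procedure

**Proof of Theorem 1.** We first isolate what the algorithm requires of its scores.

**Lemma 1.** *Suppose that (A4) holds and that each score $V_{A,B}$ uses at most $n/2$ subjects. Write $v_{A,B}=E(V_{A,B}\mid\Theta)$. Let $c_0>0$, $c_1=c_0/(16\sqrt q)$ and $W\ge1$. Suppose that, almost surely, $E(|V_{A,B}|^2\mid\Theta)\le W$ for all pairs, and for every candidate $B\ne S$,*

$$|v_{S,B}|\le c_1(\theta+|\beta_{S\setminus B}|),\qquad |v_{B,S}|\ge c_0|\beta_{S\setminus B}|-c_1\theta. \tag{3}$$

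*Then the algorithm with $\gamma=c_0^2\theta^2/(16q)$ returns $S$ with probability at least $1-1/d$ whenever $M\ge C_0W^2\theta^{-4}\log d$, where $C_0$ depends only on $c_0$ and $q$.*

*Proof.* The inner product in Step 1 has mean $\rho(A,B)=E_\Pi|v_{A,B}|^2$ and second moment at most $W^2$. Put $t^2=E_\Pi|\beta_{S\setminus B}|^2$.

If $S\not\subset B$, then $t\ge\theta$. By (3) and Minkowski's inequality,

$$\rho(B,S)-\rho(S,B)\ge\{(c_0-c_1)^2-4c_1^2\}t^2\ge c_0^2\theta^2/2=8q\gamma .$$

If $S\subsetneq B$, then $\rho(S,B)\le c_1^2\theta^2=\gamma/16$ and $|B|\ge|S|+1$. In both cases,

$$\{\rho(B,S)+\gamma|B|\}-\{\rho(S,B)+\gamma|S|\}>\gamma/2 .$$

For $C_0$ large, Chebyshev's inequality puts each group average within $\gamma/4$ of its mean with probability at least $3/4$. By Hoeffding's inequality, each median has this accuracy except with probability at most $\{2d(d+1)^q\}^{-1}$. At most $2(d+1)^q$ ordered pairs involve $S$. Hence $S$ beats every other candidate with probability at least $1-1/d$, and on that event no other candidate beats $S$. ∎

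We verify (3) for the scores (2). Condition on $\Theta,X_1,X_2$. Let $\Lambda(u)=\int_{-\infty}^u\lambda$ and $Z=\min(Y_1,Y_2,0)$. By (A3) and Fubini's theorem,

$$P\{\delta_2=1,\,Y_2<\min(Y_1,0)\}=\int\lambda(y-\beta'X_2)P(Z>y)\,dy=E\Lambda(Z-\beta'X_2).$$

Subtracting the corresponding expression for subject 1 gives

$$E(\psi\mid\Theta,X_1,X_2)=G\,\beta'D,\qquad G=E\int_0^1\lambda(Z-\beta'X_1+t\beta'D)\,dt .$$

Since $Z\le0$, $P(Z=0)\ge K^{-2}$ and $|\beta'X_i|\le1$, condition (A2) gives $K^{-3}\le G\le K$.

By (A1), the coordinates of the two subjects in $A\cup B$ have joint density between $K^{-2}$ and $K^2$ relative to the uniform law. Subjects matched for $(S,B)$ satisfy $|\beta'D|\le\kappa(\theta+\sqrt q\,|\beta_{S\setminus B}|)$. Therefore

$$|v_{S,B}|\le2qK^3\kappa(\theta+|\beta_{S\setminus B}|).$$

Subjects matched for $(B,S)$ satisfy $|\beta'D-\beta_{S\setminus B}'D_{S\setminus B}|\le\kappa\theta$. Under the uniform law, $D_{S\setminus B}$ is independent of this matching event and has covariance $\frac23I$. Projecting $v_{B,S}$ on the direction of $\beta_{S\setminus B}$ gives

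$$|v_{B,S}|\ge\tfrac23K^{-5}|\beta_{S\setminus B}|-2\sqrt q\,K^3\kappa\theta .$$

So (3) holds with $c_0=\frac23K^{-5}$ and $\kappa=c_1/(2qK^3)$. Finally, $|A\cap B|\le q-1$ implies $p_{A,B}\ge(\kappa/2)^q\theta^{q-1}$, and $E(|V_{A,B}|^2\mid\Theta)\le4qK^2/p_{A,B}$. Lemma 1 applies with $W=O(\theta^{-(q-1)})$. ∎

### The lower bound

**Proof of Theorem 2.** Put $k=q-1$ and fix $0<\zeta<1/\{2q(s+1)\}$. We prove the bound with $4q^2\zeta$ in place of $\zeta$, which suffices. Constants in $O(\cdot)$ depend only on $q,s,\zeta$. The notation $F\lesssim F'$ means $F\le C_*n^{C_*}F'$ for such a constant $C_*$.

We may assume $\theta\le\theta_0$ and $n\le\theta^{-a_0}$, for constants $\theta_0,a_0>0$ chosen at the end. Outside this range the bound follows from $M_s^*\ge1$ after decreasing $c_2$ and increasing $C_2$.

*A family of studies.* Let all genes be independent and uniform. Write $x$ for the first $k$ genes and $z$ for gene $q$. The other genes will be independent of everything else and are omitted.

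Fix a nondecreasing $C^\infty$ function $\lambda_0$ that equals 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$. Define

$$\chi(u)=\lambda_0(u+2),\quad\bar\chi(u)=\lambda_0(u+3),\quad H_0(y)=\tfrac12e^{-3(y+7)},\quad\mathcal B=[-\tfrac1{2k},\tfrac1{2k}]^k .$$

For a function $\xi$ on the line, let $\|\xi\|_s=\max_{0\le j\le s}\sup|\xi^{(j)}|$. For a measurable $w(y,x,z)$ that is $C^1$ in $y$, let $\|w\|_*=\sup(|w|+|\partial_yw|)$.

A study in our family is specified by $\Theta=(b,b_0,\lambda,w)$, where $b\in\mathcal B$, $|b_0|\le\frac12$ and $\|w\|_*\le\frac18$. The hazard $\lambda$ is smooth, vanishes on $(-\infty,-5]$, and satisfies $\lambda_0\le\lambda\le2$ and $\|\lambda\|_s\le2\|\lambda_0\|_s$. Set $T=b'x+b_0z+\varepsilon$, so that $T>-6$ almost surely. Define the censoring law by

$$P(C>y\mid X)=\frac{H_0(y)\{1+w(y,x,z)\}}{P(T>y\mid X)},\qquad y\ge-7,$$

with the remaining mass at $-7$. The right side is below one at $-7$, and its logarithmic derivative is at most $-3+\frac17+2<0$, so this is a valid law. Conditions (A1)–(A3), the derivative bounds and $E\varepsilon^2\le K$ all hold once $K$ exceeds a constant $K_s$.

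Call a subject censored at $-7$ a *dropout*. As dominating measure for an observation $o=(x,z,y,\delta)$, use the uniform law for $(x,z)$, a point mass for dropout, and Lebesgue times counting measure for $(y,\delta)$ when $y>-7$. The density is $\{1-w(-7,x,z)\}/2$ for a dropout, and otherwise

$$P_\Theta(o)=H_0(1+w)\{3(1-\delta)+(2\delta-1)\lambda(y-b'x-b_0z)\}-(1-\delta)H_0\,\partial_yw. \tag{4}$$

Write $u=y-b'x$. Let $\tilde H=(2\delta-1)H_0(y)$ and $\eta=1$ for a subject who is not a dropout, and let $\tilde H=0$ and $\eta=-1$ for a dropout. Let $P_b$, $P_b^\pm$ and $\bar P_b$ be the densities for the parameters

$$(b,0,\lambda_0,0),\qquad(b,\pm2\theta,\lambda_0,0),\qquad(b,0,\lambda_0+\bar\chi/n,0).$$

Inspecting (4) separately for $\delta=0$ and $\delta=1$ gives

$$P_b\le(1+1/n)\bar P_b,\qquad|\tilde H|\,\bar\chi(u)\le n\bar P_b. \tag{5}$$

Let $Q$ be the average of $\prod_{i=1}^n\bar P_b(o_i)$ over $b$ uniform on $\mathcal B$. Under $Q$, the vectors $x_1,\dots,x_n$ are independent and uniform. Every function divided by $Q$ below vanishes where $Q$ does.

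*Reduction to an approximation problem.* Call $R(o_1,\dots,o_n)$ *representable with cost* $\mathsf c$ if

$$R=\int\prod_{i=1}^nP_\Theta(o_i)\,\nu(d\Theta),$$

where $\nu$ is a complex measure on the studies with $b_0=0$, of total mass zero and total variation at most $\mathsf c$.

Fix a $C^\infty$ probability density $\pi$ supported in the interior of $\mathcal B$. Below, $\tau$ and $\sigma$ range over ordered $r$-tuples of distinct subjects. For a function $g(u,z)$, put

$$\Psi_r[g]=\sum_\tau\int\pi(b)\prod_{i\in\tau}\tilde H_i\,g(u_i,z_i)\prod_{i\notin\tau}P_b(o_i)\,db .$$

**Lemma 2.** *Let $1\le r\le\min(q,n)$. Suppose that $g$ vanishes for $u\notin[-3,0]$ and that $\sup|\partial_u^jg|$ is bounded by a constant depending only on $j$, for each $j\ge0$. There is a representable $R$ with cost $\lesssim\theta^{-2+\zeta}$ such that*

$$\int\frac{|\Psi_r[g]-R|^2}{Q}\lesssim\theta^{\frac{2k}{s+1}-4q^2\zeta}.$$

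We deduce the theorem and then prove the lemma. Let

$$\Delta=\int\pi(b)\Big\{\tfrac12\prod_iP_b^+(o_i)+\tfrac12\prod_iP_b^-(o_i)-\prod_iP_b(o_i)\Big\}db .$$

By (4), $P_b^\pm=P_b+\tilde Hg_\pm$, where $g_\pm(u,z)=\lambda_0(u\mp2\theta z)-\lambda_0(u)$. Expanding the products,

$$\Delta=\theta^2\,\Psi_1\Big[\frac{g_++g_-}{2\theta^2}\Big]+\sum_{r=2}^n\frac{\theta^r}{2\,r!}\Big(\Psi_r\Big[\frac{g_+}{\theta}\Big]+\Psi_r\Big[\frac{g_-}{\theta}\Big]\Big).$$

For $\theta\le\frac14$, all bracketed functions satisfy the conditions of Lemma 2. By (5), the $r$th term is at most $\{O(n^2\theta)\}^rQ$ in absolute value, uniformly in $r$. The terms with $r>q$ therefore sum to $\lesssim\theta^{k+2}Q$ when $n^2\theta$ is small.

Apply Lemma 2 to the remaining terms and take real parts. We obtain a function $R_0$, represented by a signed measure $\nu$ of mass zero and variation $\lesssim\theta^\zeta$, with

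$$\int\frac{(\Delta-R_0)^2}{Q}\lesssim\theta^{4+\frac{2k}{s+1}-4q^2\zeta}. \tag{6}$$

Choose $\theta_0$ and $a_0$ small enough that $n^2\theta$ is small and the variation of $\nu$ is at most one. Its positive and negative parts $\nu^\pm$ have a common mass $m_0\le\frac12$.

Let $\Pi_{\rm null}$ be the law of $(b,0,\lambda_0,0)$ with $b\sim\pi$. Let $\Pi_{\rm alt}$ be the law of $(b,\pm2\theta,\lambda_0,0)$ with $b\sim\pi$ and an independent fair sign. Let $\bar\Pi$ be the population that generates $Q$. Define

$$\Pi_0=\tfrac14(\Pi_{\rm null}+\nu^+)+\tfrac{3-m_0}4\bar\Pi,\qquad\Pi_1=\tfrac14(\Pi_{\rm alt}+\nu^-)+\tfrac{3-m_0}4\bar\Pi .$$

Under both populations, $E\beta_j^2\ge1/(24k^2)\ge\theta^2$ for $j\le k$, provided $\theta_0$ is small. Moreover, $\beta_q=0$ under $\Pi_0$ and $E\beta_q^2=\theta^2$ under $\Pi_1$. So both satisfy (A4), with different marker sets.

The resulting densities $p_0,p_1$ of one study satisfy $p_1-p_0=(\Delta-R_0)/4$ and $p_0\ge Q/2$. Thus $\mathcal I=\int(p_1-p_0)^2/p_0$ obeys the bound (6). The Kullback–Leibler divergence for $M$ studies is at most $M\mathcal I$. If $M<1/(2\mathcal I)$, Pinsker's inequality makes the total variation distance less than $\frac12$. Every procedure then errs with probability above $\frac14$ under one of the two populations. This is the stated bound.

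The coordinates of $b$ are almost surely nonzero in every component, since $b$ always has a density. In $\Pi_1$, replace $b_0=0$ by a sufficiently small positive number. By (4) and Scheffé's lemma, the total variation distance stays below $\frac12$. This gives the last assertion of the theorem. ∎

**Proof of Lemma 2.** Put

$$N=\theta^{-\zeta},\qquad\Gamma=\theta^{-2/(s+1)}N^{-4q}\ge1,\qquad\ell=\lceil(2k+4)/\zeta\rceil .$$

*(a) Derivatives of the likelihood are representable.* Fix $b$ and set $b_0=0$. With $\lambda=\lambda_0+\xi$, the density becomes

$$P_\Theta=P_b+\tilde H\xi(u)+\mathcal Lw+\tilde H\xi(u)\,w. \tag{7}$$

Here $\mathcal Lw=-w(-7,x,z)/2$ for a dropout, and $\mathcal Lw=wP_b-(1-\delta)H_0\partial_yw$ otherwise. In particular, $\mathcal L\phi=\eta\phi P_b$ when $\phi$ depends only on $x$.

Let $\xi_1,\dots,\xi_r$ be smooth and vanish on $(-\infty,-4]$, and let $J=O(1)$. Substitute $\xi=\sum_at_a\xi_a$ and $w=\sum_{j\le J}t_{r+j}w_j$ in $\prod_iP_\Theta(o_i)$. Denote the coefficient of $t_1\cdots t_{r+J}$ by $\mathcal D_b(\xi_1,\dots,\xi_r;w_1,\dots,w_J)$.

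This coefficient is a sum over assignments of the $\xi_a$ to distinct subjects and, separately, of the $w_j$ to distinct subjects. By (7), a subject contributes $P_b$, $\tilde H\xi_a$, $\mathcal Lw_j$ or $\tilde H\xi_aw_j$, according to what it is assigned. The expression is multilinear and extends to complex functions. We claim that it is representable with cost

$$\lesssim\prod_a\|\xi_a\|_s\prod_j\|w_j\|_* . \tag{8}$$

By multilinearity, it suffices to consider real functions of norm at most one. Writing $\xi_a=(\xi_a+\bar\chi)-\bar\chi$, we may replace each $\xi_a$ by one of these two nonnegative functions. The parameters then belong to our family whenever all $t_j$ lie in $[0,t_*]$, where $t_*=1/\{8(r+J)\}$.

Markov's polynomial inequality states that $|f'(0)|\le(2n^2/t_*)\max_{[0,t_*]}|f|$ for polynomials of degree at most $n$. By the Hahn–Banach and Riesz theorems, $f'(0)=\int f\,d\mu$ on these polynomials, for a signed measure $\mu$ on $[0,t_*]$ of variation at most $2n^2/t_*$. Taking $f=1$ shows that $\mu$ has mass zero. The likelihood has degree at most $n$ in each $t_j$, so integrating it against $\mu^{\otimes(r+J)}$ proves (8).

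*(b) Oscillating perturbations.* Let $\alpha^{(1)},\dots,\alpha^{(\ell)}\in[1,2]^r$, to be chosen in (c). Let $\Omega$ be an ordered list of the vectors $\omega=(\alpha_aN^{j_a})_{a\le r}$, where $\alpha$ is one of these $\ell$ vectors and the integers $j_a\ge2$ satisfy $\prod_aN^{j_a}\le N^{3r}\Gamma$. Then

$$|\Omega|=O(1),\qquad\omega_a\ge N^2,\qquad\prod_a\omega_a^{s+1}=O(\theta^{-2}/N). \tag{9}$$

For $\omega\in\Omega$, take

$$\xi_a(u)=\chi(u)e^{\mathrm i\omega_au},\qquad w_a(y,x,z)=g(u,z)e^{-\mathrm i\omega_au},\qquad a=1,\dots,r.$$

We have $\|\xi_a\|_s=O(\omega_a^s)$ and $\|w_a\|_*=O(\omega_a)$.

Let $\Phi_{b,\omega}(\tau,\sigma)$ be the term of $\mathcal D_b(\xi_1,\dots,\xi_r;w_1,\dots,w_r)$ in which $w_a$ is assigned to subject $\tau_a$ and $\xi_a$ to subject $\sigma_a$. Put $\Phi_\omega=\int\pi(b)\Phi_{b,\omega}\,db$. This term vanishes if $\tau$ or $\sigma$ contains a dropout.

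Since $\chi=1$ on the support of $g$, we have $\xi_aw_a=g$. The diagonal term $\Phi(\tau)=\Phi_\omega(\tau,\tau)$ thus does not depend on $\omega$. Using also (5),

$$\Psi_r[g]=\sum_\tau\Phi(\tau),\qquad|\Phi(\tau)|\lesssim Q. \tag{10}$$

For general $\sigma$, write $\Phi_{b,\omega}(\tau,\sigma)=e^{-\mathrm ib'v}\mathcal A(b)$, where

$$v=\sum_a\omega_a(x_{\sigma_a}-x_{\tau_a}).$$

Apart from a phase that does not depend on $b$, the amplitude $\mathcal A$ is a product of $n$ factors, at most $2r$ of which differ from $P_b$. Each of these special factors, and each of its $b$-derivatives up to order $\ell$, is $O\{|\tilde H|\bar\chi(u)\}$, multiplied by $\omega_a$ if the factor contains $w_a$. The $b$-derivatives of $P_b$ of orders $1$ to $\ell$ are also $O\{|\tilde H|\bar\chi(u)\}$.

By Leibniz's rule, (5) and (9), the amplitude and its derivatives up to order $\ell$ are $\lesssim\theta^{-2}\prod_i\bar P_b(o_i)$ in absolute value. Integrating by parts $\ell$ times in the coordinate where $|v_j|$ is largest gives the second of the following bounds:

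$$|\Phi_\omega(\tau,\sigma)|\lesssim\theta^{-2}Q\ \text{ always},\qquad|\Phi_\omega(\tau,\sigma)|\lesssim\theta^{-2}N^{-\ell}Q\ \text{ if }\|v\|_\infty>N. \tag{11}$$

*(c) Resonances.* Fix $\tau$. With coordinatewise integer parts, put

$$\tilde v=\sum_a\big(\lfloor\omega_ax_{\sigma_a}/N\rfloor-\lfloor\omega_ax_{\tau_a}/N\rfloor\big)\in\mathbb Z^k .$$

Call $\sigma\ne\tau$ *$\omega$-resonant* if $\|\tilde v\|_\infty\le r$. Since $\|\tilde v-v/N\|_\infty<r$, a resonant $\sigma$ has $\|v\|_\infty<2rN$, and any other $\sigma\ne\tau$ has $\|v\|_\infty>N$.

Let $U(\tau)$ be the set of subjects outside $\tau$ that belong to an $\omega$-resonant tuple for some $\omega\in\Omega$. Define the events

$$\mathcal E_1(\tau)=\{|U(\tau)|>r\ell\},\qquad\mathcal E_2(\tau)=\{\text{every }\omega\in\Omega\text{ has a resonant tuple}\}.$$

We show that the vectors $\alpha^{(j)}$ can be chosen so that, for independent uniform $x_i$,

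$$P\{\mathcal E_1(\tau)\}\lesssim N^{-\ell},\qquad P\{\mathcal E_2(\tau)\}\lesssim\Gamma^{-(k-\zeta)}+N^{-\ell}. \tag{12}$$

On $\mathcal E_1(\tau)$, we can successively choose $\ell$ resonant pairs $(\omega,\sigma)$ so that each tuple contains a new subject, outside $\tau$ and all earlier tuples. The covariate vector of that subject occurs exactly once in $v$, with a coefficient of at least $N^2$. Given all other covariates, resonance confines it to a cube of side $4r/N$, which has probability $O(1/N)$. Integrate out the new subjects in reverse order, and sum over the $\lesssim1$ possible choices. This proves the first bound for any $\alpha^{(j)}$.

For the second bound, let $d_a$ be the minimum of 1 and the distances $\|x_{\tau_a}-x_l\|_\infty$ over $l\notin\{\tau_a,\dots,\tau_r\}$. Integrating $d_a^{-(k-\zeta)}$ over $x_{\tau_a}$ gives $O(n)$, whatever the other covariates are. Also, $d_a$ does not involve $x_{\tau_{a+1}},\dots,x_{\tau_r}$. Integrating in the order $a=r,\dots,1$ gives $E\prod_ad_a^{-(k-\zeta)}\lesssim1$, and hence

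$$P\Big(\prod_ad_a<1/\Gamma\Big)\lesssim\Gamma^{-(k-\zeta)} .$$

Now fix covariates with $\prod_ad_a\ge1/\Gamma$. Let $j_a$ be the least integer with $N^{j_a}d_a\ge N^2$. Then $j_a\ge2$ and $N^{j_a}<N^3/d_a$, so these exponents occur in $\Omega$.

Given $\sigma\ne\tau$, let $a$ be the last index with $\sigma_a\ne\tau_a$. The entries of $\sigma$ are distinct, so $\sigma_a\notin\{\tau_a,\dots,\tau_r\}$. It follows that $N^{j_a}\|x_{\sigma_a}-x_{\tau_a}\|_\infty\ge N^2$. Given the other coordinates of $\alpha$, resonance therefore confines $\alpha_a$ to an interval of length $4r/N$.

A uniformly random $\alpha\in[1,2]^r$ thus has some resonant tuple with probability at most $4rn^r/N$. For $\ell$ independent draws, the probability that all have one is $\lesssim N^{-\ell}$. By Fubini's theorem, some deterministic choice satisfies (12). By exchangeability of the subjects, the same choice works for every $\tau$.

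*(d) Switching off resonant terms.* For a set $I$ of subjects outside $\tau$, let $f_\omega(\tau,I)=1$ if $\omega$ is the first vector in $\Omega$ with no resonant tuple contained in $\tau\cup I$. Let it be zero otherwise. Define

$$\tilde f_\omega(\tau,I)=\sum_{I'\subset I}(-1)^{|I\setminus I'|}f_\omega(\tau,I'),\qquad F_\omega(\tau)=\sum_{|I|\le r\ell}\tilde f_\omega(\tau,I)\prod_{l\in I}\eta_l,$$

and

$$R=\sum_{\omega\in\Omega}\sum_\tau F_\omega(\tau)\sum_\sigma\Phi_\omega(\tau,\sigma).$$

We check that $R$ is representable. A resonance indicator equals

$$\sum_{j\in\mathbb Z^k,\ \|j\|_\infty\le r}\ \int_{[0,1]^k}e^{2\pi\mathrm i\,t'(\tilde v-j)}\,dt .$$

It is therefore a mixture, of total variation $O(1)$, of products of unimodular functions of individual $x_i$. For $j\le r\ell$, the quantity $\tilde f_\omega(\tau,\{l_1,\dots,l_j\})$ is a fixed polynomial in $O(1)$ such indicators, involving only the listed subjects. It is thus a mixture, of variation $O(1)$, of products

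$$\prod_{a\le r}\phi_a(x_{\tau_a})\prod_{i\le j}\phi_{r+i}(x_{l_i}),\qquad|\phi_a|=|\phi_{r+i}|=1.$$

The mixture does not depend on the labels of the subjects.

Because $\mathcal L\phi=\eta\phi P_b$ and $\tilde H=\eta\tilde H$, assigning $\phi_{r+i}$ to a subject multiplies that subject's factor by $\eta\phi_{r+i}$. Hence

$$\begin{aligned}&\mathcal D_b(\xi_1,\dots,\xi_r;\ \phi_1w_1,\dots,\phi_rw_r,\phi_{r+1},\dots,\phi_{r+j})\\&\qquad=\sum_\tau\sum_{l_1,\dots,l_j}\prod_a\phi_a(x_{\tau_a})\prod_i\eta_{l_i}\phi_{r+i}(x_{l_i})\sum_\sigma\Phi_{b,\omega}(\tau,\sigma),\end{aligned}$$

where the $l_i$ are distinct and outside $\tau$. Integrate over the mixture and over $\pi$, divide by $j!$, and sum over $j\le r\ell$ and $\omega\in\Omega$. The result is $R$. By (8) and (9), its cost is $\lesssim\theta^{-2}/N=\theta^{-2+\zeta}$.

*(e) The approximation error.* We always have $|F_\omega(\tau)|\lesssim1$. The value $f_\omega(\tau,I)$ depends on $I$ only through $I\cap U(\tau)$, so $\tilde f_\omega(\tau,I)=0$ unless $I\subset U(\tau)$. Outside $\mathcal E_1(\tau)$, the restriction $|I|\le r\ell$ is therefore inactive. Interchanging sums gives

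$$F_\omega(\tau)=\sum_{I\subset U(\tau)}f_\omega(\tau,I)\prod_{l\in I}\eta_l\prod_{l\in U(\tau)\setminus I}(1-\eta_l). \tag{13}$$

The weights in (13) sum to one. A weight vanishes unless $I$ contains every subject of $U(\tau)$ who is not a dropout. Outside $\mathcal E_1(\tau)$, this has two consequences.

First, $F_\omega(\tau)\Phi_\omega(\tau,\sigma)=0$ for every $\omega$-resonant $\sigma$. If $\sigma$ contains a dropout, the second factor vanishes. Otherwise $\sigma$ is contained in $\tau\cup I$ for every $I$ of nonzero weight, and the first factor vanishes.

Second, if $\mathcal E_2(\tau)$ also fails, then $\sum_\omega f_\omega(\tau,I)=1$ for every $I$, so $\sum_\omega F_\omega(\tau)=1$.

By (10),

$$\Psi_r[g]-R=\sum_\tau\Big[\Big\{1-\sum_\omega F_\omega(\tau)\Big\}\Phi(\tau)-\sum_\omega F_\omega(\tau)\sum_{\sigma\ne\tau}\Phi_\omega(\tau,\sigma)\Big].$$

The two consequences, with (10) and (11), give

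$$\frac{|\Psi_r[g]-R|}{Q}\lesssim\theta^{-2}N^{-\ell}+\sum_\tau\big[\theta^{-2}I\{\mathcal E_1(\tau)\}+I\{\mathcal E_2(\tau)\}\big].$$

Square this bound and integrate against $Q$. By (12) and the choice of $\ell$,

$$\int\frac{|\Psi_r[g]-R|^2}{Q}\lesssim\theta^{-4}N^{-\ell}+\Gamma^{-(k-\zeta)}\le\theta^{2k}+\theta^{\frac{2k}{s+1}-(4qk+2)\zeta}.$$

Since $4qk+2\le4q^2$, the lemma follows. ∎

### The alternative models

**Proof of Theorem 3.** For distinct candidates $A,B$, put $\mathcal G=A\cup B$ and $e_0=|\mathcal G|\le2q$. In each case we construct a vector $\tilde V$, indexed by $\mathcal G$, such that whenever $S\subset\mathcal G$,

$$|E(\tilde V\mid\Theta)-c_\Theta\beta_{\mathcal G}|\le c_1\theta\quad\text{for a scalar }c_\Theta\ge c_0 . \tag{14}$$

Here $c_0>0$ is a constant and $c_1=c_0/(16\sqrt q)$. The scores $V_{A,B}=\tilde V_{B\setminus A}$ then satisfy (3).

(i) Take $e_0+1$ subjects. Let $\mathbf X$ be the square matrix with rows $(1,X_{i,\mathcal G}')$ and $\mathbf Y$ the response vector. Let $\tilde V$ consist of the last $e_0$ coordinates of $\det(\mathbf X)\,\mathrm{adj}(\mathbf X)\mathbf Y$. If $S\subset\mathcal G$, its mean given $\Theta$ is $E\{\det(\mathbf X)^2\mid\Theta\}\beta_{\mathcal G}$. By (A1), the scalar factor is bounded below by a positive constant. Lemma 1 applies with $W=O(1)$.

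(ii) For a pair of subjects, put

$$Z_1=\delta_1I\{Y_1<\min(Y_2,0)\},\qquad Z_0=\delta_2I\{Y_2<\min(Y_1,0)\}.$$

Given $\Theta,X_1,X_2$, the Cox model yields $EZ_t=G\exp(t\beta'D)$ for $t\in\{0,1\}$, where

$$G=e^{\beta'X_2}\int_{-\infty}^0\lambda(y)P(Y_1>y,\,Y_2>y)\,dy\in[e^{-1}K^{-3},1].$$

Take $e_0L$ disjoint pairs, indexed by $(j,l)$ with $j\in\mathcal G$ and $0\le l<L$. Let $D^{jl}$ be their covariate differences restricted to $\mathcal G$, and let $\mathbf e_j$ be the coordinate vectors. For $h\le2^{-L}$ and a small constant $\kappa_0\in(0,1)$, define

$$\mathcal E=\big\{\|D^{jl}/h-2^l\mathbf e_j\|_\infty\le\kappa_0\text{ for all }j,l\big\}.$$

Its probability $p$ under uniform covariates is at least a constant times $h^{e_0^2L}$.

For $t\in\{0,1\}^{e_0L}$, put $d_t=h^{-1}\sum_{j,l}t_{jl}D^{jl}$. On $\mathcal E$, these points are small perturbations of the grid $\{0,\dots,2^L-1\}^{\mathcal G}$. Evaluation on that grid is invertible on polynomials of degree less than $2^L$ in each variable. For $\kappa_0$ small, depending only on $q$ and $L$, evaluation at the $d_t$ has a uniformly bounded inverse. So there are bounded vectors $a_t$, computed from the covariates, with $\sum_ta_tf(d_t)=\nabla f(0)$ for all such polynomials $f$. Taylor's theorem gives

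$$\sum_ta_t\exp(h\beta_{\mathcal G}'d_t)=h\beta_{\mathcal G}+O(h^{2^L}).$$

Define

$$\tilde V=\frac{I(\mathcal E)}{hp}\sum_ta_t\prod_{j,l}Z^{jl}_{t_{jl}} .$$

If $S\subset\mathcal G$, independence of the pairs and (A1) give

$$E(\tilde V\mid\Theta)=c_\Theta\beta_{\mathcal G}+O(h^{2^L-1}),\qquad c_\Theta=p^{-1}E\Big\{I(\mathcal E)\prod_{j,l}G^{jl}\,\Big|\,\Theta\Big\}\ge(eK^5)^{-2qL}.$$

The implied constant depends only on $q,K,L$. Taking $h$ to be a small constant multiple of $\theta^{1/(2^L-1)}$ gives (14). The score uses at most $4qL$ subjects, and

$$E(|\tilde V|^2\mid\Theta)=O(h^{-2}p^{-1})=O(h^{-2-4q^2L}).$$

Lemma 1 gives the stated number of studies. ∎
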